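# An elementary convergence proof for a continuous-time principal component flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Absil's convergence theorem for a principal component flow on full-rank $n\times p$ matrices is given a short proof. The Gram matrix and the column space of the solution are computed in closed form, and the remaining motion is controlled by one differential inequality.

**Key words.** Principal component analysis, continuous-time matrix flows, Grassmann manifold, double bracket flow, Lyapunov stability, rightmost eigenspaces.

## 1 Introduction

Let $A$ be a real symmetric $n\times n$ matrix. A differential equation on $n\times p$ matrices performs principal component analysis (PCA) when it steers the columns of its state to eigenvectors belonging to the $p$ largest eigenvalues of $A$. The subject goes back to the flows of Oja [Oja89] and Brockett [Bro91]. For positive definite $A$, Yoshizawa *et al.* [YHS01] proved convergence for a family containing both, using a gradient structure and Łojasiewicz's theorem. Manton *et al.* [MHM05] later found a gradient flow that requires no definiteness.

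Absil [Abs04] designed separate dynamics for the column space of $Y$, for its Gram matrix, and for rotations within the column space. The outcome is the flow

$$\dot Y=\Pi AY+Y(Y^TY)^{-1}(I_p-Y^TY)+Y(Y^TY)^{-1}[Y^TAY,N], \tag{1}$$

where $\Pi=I_n-Y(Y^TY)^{-1}Y^T$, $N=\operatorname{diag}(p,\dots,1)$ and $[B,C]=BC-CB$. Its convergence properties are collected in [Abs04, Theorem 5.4]. The proof there rests on two theorems about flows on quotient spaces, Łojasiewicz's theorem on manifolds, the convergence theory of the double bracket flow, and the theory of semidefinite Lyapunov functions [IKO96]. Absil, Lageman and Manton [ALM07] extended the design method to general Lie group actions. We have had access only to the opening of [ALM07], so our comparisons are with [Abs04].

In this paper, we prove the whole theorem without any of these tools. The key observation is that $\operatorname{trace}(NY^TAY)$ is nondecreasing along *every* solution of (1), up to an integrable error. Convergence can therefore be proved directly, whereas [Abs04] deduces it from stability in the ambient space. The conclusion is also sharper: if the $p+1$ largest eigenvalues are distinct and the column space tends to the rightmost eigenspace, then the solution always converges to a single matrix.

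The individual devices are not new. The exponential decay of $Y^TY-I_p$ is noted in [Abs04]. Following a subspace under $e^{tA}$, in echelon form or in graph coordinates, is classical for Riccati equations [Sha86, HM94]. For subspace flows and Oja's flow, see [ASM08, YHM94, TO25]. The weighted trace and the linearization in Section 5 come from Brockett's analysis on the orthogonal group [Bro91, HM94]. A cost function is used as an approximate Lyapunov function near the orthonormal matrices in the work on landing flows [AP22, GVAA22].

Section 2 fixes the notation. Sections 3 and 4 solve for the shape and the span of $Y$. Section 5 treats the rotations and ends with the complete statement, Theorem 5.4.

## 2 Notation for the flow

Let $1\le p\le n$, let $\mathbb R_*^{n\times p}$ be the set of $n\times p$ matrices of rank $p$, and let $O_p$ be the orthogonal group. The norm is the Frobenius norm. Subspaces converge when their orthogonal projectors do, so the column space $\operatorname{span}(Y)$ depends continuously on $Y\in\mathbb R_*^{n\times p}$. Stability is meant in the sense of Lyapunov.

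**Definition 2.1** *Denote by $v_1,\dots,v_n$ orthonormal eigenvectors of $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put $V=[v_1|\dots|v_p]$ and $\lambda_{n+1}=-\infty$. An* eigenspace *is a $p$-dimensional $A$-invariant subspace. It is* rightmost *if the eigenvalues of $A$ on it are $\lambda_1,\dots,\lambda_p$.*

Thus $\operatorname{span}(V)$ is rightmost, and it is the only such eigenspace exactly when $\lambda_p>\lambda_{p+1}$. We write

$$G=Y^TY,\qquad H=Y^TAY,\qquad \Omega=[H,N]=-\Omega^T,$$

so that (1) reads

$$\dot Y=\Pi AY+YG^{-1}(I_p-G+\Omega). \tag{2}$$

Throughout, $Y(t)$ is the solution with initial value $Y_0\in\mathbb R_*^{n\times p}$.

Apart from existence and uniqueness of solutions, we use two textbook facts [Kha96].

- *Barbalat's lemma.* An integrable function on $[0,\infty)$ with bounded derivative tends to $0$.
- *Stability by linearization.* An equilibrium of a smooth vector field is asymptotically stable if all eigenvalues of the Jacobian have negative real part. It is unstable if one has positive real part.

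## 3 Evolution of the shape

**Lemma 3.1** *The solution exists for all $t\ge0$, remains in a compact subset of $\mathbb R_*^{n\times p}$, and satisfies*

$$G(t)=I_p+e^{-2t}(G(0)-I_p). \tag{3}$$

*Proof.* Since $Y^T\Pi=0$, equation (2) gives $Y^T\dot Y=I_p-G+\Omega$. Adding the transpose yields $\dot G=2(I_p-G)$, so (3) holds as long as the solution exists. The segment from $G(0)$ to $I_p$ is a compact set of positive definite matrices. Hence $Y(t)$ is confined to a compact subset of $\mathbb R_*^{n\times p}$, and it exists for all $t\ge0$. $\square$

## 4 Evolution of the span

**Lemma 4.1** *We have $\operatorname{span}(Y(t))=e^{tA}\operatorname{span}(Y_0)$, and this subspace converges to an eigenspace. If $\lambda_p>\lambda_{p+1}$ and $\det(V^TY_0)\ne0$, the limit is $\operatorname{span}(V)$.*

*Proof.* Along the solution, (2) takes the form $\dot Y=AY+YB(t)$ with $B=G^{-1}(I_p-G+\Omega-H)$. Let $M$ solve $\dot M=MB$, $M(0)=I_p$. Then $e^{tA}Y_0M(t)$ satisfies the same linear equation as $Y(t)$, with the same initial value, so the two are equal. As $Y(t)$ has rank $p$, the formula for the span follows.

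Gaussian elimination gives a basis of $\operatorname{span}(Y_0)$ in echelon form,

$$y_j=v_{k_j}+\sum_{i>k_j}c_{ij}v_i,\qquad k_1<\dots<k_p .$$

Because the eigenvalues are nonincreasing,

$$e^{-t\lambda_{k_j}}e^{tA}y_j\;\longrightarrow\; z_j:=v_{k_j}+\sum_{i>k_j,\ \lambda_i=\lambda_{k_j}}c_{ij}v_i .$$

The $z_j$ are eigenvectors. They are again in echelon form, hence independent, and so $\operatorname{span}(Y(t))$ tends to the eigenspace that they span.

If $\det(V^TY_0)\neq0$, then $V^Ty_p\ne0$, so $k_p\le p$. If also $\lambda_p>\lambda_{p+1}$, every $z_j$ lies in $\operatorname{span}(V)$. $\square$

**Lemma 4.2** *For the subspace flow $\mathcal Y\mapsto e^{tA}\mathcal Y$, an eigenspace $\mathcal S$ is stable if and only if it is rightmost. It is asymptotically stable if and only if it is the unique rightmost eigenspace.*

*Proof.* Let the columns of $U$ and $U_\perp$ be orthonormal eigenvector bases of $\mathcal S$ and $\mathcal S^\perp$, with eigenvalues $d_j$ and $\mu_i$ respectively. The map $K\mapsto\operatorname{span}(U+U_\perp K)$ is the standard chart of the Grassmann manifold centred at $\mathcal S$. Applying $e^{tA}$ and dividing column $j$ by $e^{td_j}$ shows that, in this chart, the flow is

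$$K_{ij}\mapsto e^{t(\mu_i-d_j)}K_{ij}.$$

So $\mathcal S$ is stable exactly when $\mu_i\le d_j$ for all $i,j$, that is, when it is rightmost. It is asymptotically stable exactly when all these inequalities are strict, that is, when in addition $\lambda_p>\lambda_{p+1}$. $\square$

## 5 Convergence of the PCA flow

Only the rotation of $Y$ within its span remains to be understood. The next lemma is the central step, and it needs no assumption on the spectrum.

**Lemma 5.1** *Along every solution, $\Omega(t)\to0$.*

*Proof.* By Lemma 3.1, $Y$ is bounded and $G^{-1}=I_p+O(e^{-2t})$. Thus (2) gives $\dot Y=\Pi AY+Y\Omega+O(e^{-2t})$, and $f:=\operatorname{trace}(NH)$ satisfies

$$\dot f=2\operatorname{trace}(NY^TA\dot Y)=2\|\Pi AYN^{1/2}\|^2+2\operatorname{trace}(NH\Omega)+O(e^{-2t}).$$

The matrix $\Omega$ is skew-symmetric, and the skew-symmetric part of $NH$ is $-\Omega/2$. Hence $2\operatorname{trace}(NH\Omega)=-\operatorname{trace}(\Omega^2)=\|\Omega\|^2$. For a constant $C$ depending on $Y_0$, we obtain

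$$\dot f\ge\|\Omega\|^2-Ce^{-2t}. \tag{4}$$

Since $f$ is bounded, $\|\Omega\|^2$ is integrable on $[0,\infty)$. Its derivative is bounded by Lemma 3.1, so it tends to $0$ by Barbalat's lemma. $\square$

Let $\mathcal E$ be the finite set of matrices obtained from $V$ by permuting its columns and changing their signs. Each of them is an equilibrium, since all three terms of (1) vanish there.

**Lemma 5.2** *Assume $\lambda_1>\dots>\lambda_{p+1}$. If $\operatorname{span}(Y(t))\to\operatorname{span}(V)$, then $Y(t)$ converges to an element of $\mathcal E$.*

*Proof.* Let $\tilde V$ be a limit point of $Y(t)$ as $t\to\infty$. It is orthonormal by (3), and it spans the invariant subspace $\operatorname{span}(V)$. Therefore $A\tilde V=\tilde VD$ with $D=\tilde V^TA\tilde V$. By Lemma 5.1, $D$ commutes with $N$, whose diagonal entries are distinct, so $D$ is diagonal. The columns of $\tilde V$ are thus orthonormal eigenvectors in $\operatorname{span}(V)$, which means that $\tilde V\in\mathcal E$.

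Take small disjoint open balls around the points of $\mathcal E$. The bounded curve $Y(t)$ eventually stays in their union and, being continuous, in just one of them. It then has a single limit point, so it converges. $\square$

**Lemma 5.3** *Assume $\lambda_1>\dots>\lambda_{p+1}$. The set $VO_p=\{VQ:Q\in O_p\}$ is invariant. For the flow restricted to it, $\tilde V\in\mathcal E$ is asymptotically stable if $\tilde V=V\operatorname{diag}(\pm1,\dots,\pm1)$, and unstable otherwise.*

*Proof.* The set is defined by $G=I_p$ and $\operatorname{span}(Y)=\operatorname{span}(V)$. Both conditions are preserved, by (3) and Lemma 4.1. On this set, (2) reduces to $\dot Y=Y\Omega$.

Let $D=\tilde V^TA\tilde V=\operatorname{diag}(d_1,\dots,d_p)$, and use local coordinates $Y=\tilde Ve^X$ with $X$ skew-symmetric. Then $H=e^{-X}De^X=D+[D,X]+O(\|X\|^2)$. The linearized equation is therefore $\dot X=[[D,X],N]$, that is,

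$$\dot X_{ij}=-(j-i)(d_i-d_j)X_{ij},\qquad i<j .$$

The $d_i$ are a permutation of the distinct numbers $\lambda_1,\dots,\lambda_p$. If they are in decreasing order, which is the case $\tilde V=V\operatorname{diag}(\pm1,\dots,\pm1)$, all the coefficients are negative. Otherwise one of them is positive. Stability by linearization gives the result. $\square$

We can now assemble [Abs04, Theorem 5.4]. Item (vi) is stated in a sharpened form.

**Theorem 5.4** *Let $A$ be real symmetric, with the notation of Definition 2.1. For every $Y_0\in\mathbb R_*^{n\times p}$, the solution of (1) exists for all $t\ge0$, and the following statements hold.*

*(i) $Y(t)^TY(t)$ tends to $I_p$.*

*(ii) $\operatorname{span}(Y(t))$ is determined by $\operatorname{span}(Y_0)$, so (1) induces a flow on subspaces.*

*(iii) $\operatorname{span}(Y(t))$ tends to an eigenspace of $A$.*

*(iv) For the induced flow, an eigenspace is asymptotically stable if and only if it is the unique rightmost eigenspace. Every eigenspace that is not rightmost is unstable.*

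*Suppose in addition that $\lambda_1>\dots>\lambda_{p+1}$.*

*(v) $VO_p$ is invariant, and every solution starting in it converges to an orthonormal matrix $\tilde V$ of eigenvectors of $A$. This equilibrium is stable conditionally to $VO_p$, that is, for the restricted flow, if and only if $\tilde V=V\operatorname{diag}(\pm1,\dots,\pm1)$.*

*(vi) Let $\mathcal W_1$ consist of the points of $VO_p$ whose solutions converge to some $V\operatorname{diag}(\pm1,\dots,\pm1)$, and let $\mathcal W_2=VO_p\setminus\mathcal W_1$. Suppose that $\operatorname{span}(Y(t))$ tends to the rightmost eigenspace, as it does for all $Y_0$ in the open set of full measure $\{\det(V^TY_0)\neq0\}$. Then $Y(t)$ converges to an element of $\mathcal E$. In particular, either $Y(t)$ converges to some $V\operatorname{diag}(\pm1,\dots,\pm1)$, or its $\omega$-limit set $L^+(Y_0)$ is contained in $\mathcal W_2$.*

*Proof.* Existence and (i) follow from Lemma 3.1, items (ii) and (iii) from Lemma 4.1, item (iv) from Lemma 4.2, and item (v) from Lemmas 5.2 and 5.3.

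In (vi), the assertion about $\det(V^TY_0)\ne0$ is in Lemma 4.1, and Lemma 5.2 gives $Y(t)\to\tilde V\in\mathcal E$. If $\tilde V$ is not of the form $V\operatorname{diag}(\pm1,\dots,\pm1)$, then it lies in $\mathcal W_2$, because the solution starting at $\tilde V$ is constant. In that case $L^+(Y_0)=\{\tilde V\}\subseteq\mathcal W_2$. $\square$

## 6 Conclusion

The convergence theorem for (1) follows from closed formulas for the Gram matrix and the span, the inequality (4), and one diagonal linearization. When the $p+1$ largest eigenvalues are distinct, the exceptional limit sets in $\mathcal W_2$ permitted by [Abs04] turn out to be single equilibria. No definiteness is assumed, so the same proof applied to $-A$ covers minor component analysis.

## References

[Abs04] P.-A. Absil, *Continuous-time flows on quotient spaces for principal component analysis*, Proc. 16th International Symposium on Mathematical Theory of Networks and Systems, 2004.

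[ALM07] P.-A. Absil, C. Lageman, and J. H. Manton, *Design of continuous-time flows on intertwined orbit spaces*, Proc. 46th IEEE Conference on Decision and Control, 2007, pp. 6244–6249.

[AP22] P. Ablin and G. Peyré, *Fast and accurate optimization on the orthogonal manifold without retraction*, Proc. AISTATS, PMLR **151** (2022), 5636–5657.

[ASM08] P.-A. Absil, R. Sepulchre, and R. Mahony, *Continuous-time subspace flows related to the symmetric eigenproblem*, Pac. J. Optim. **4** (2008), no. 2, 179–194.

[Bro91] R. W. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl. **146** (1991), 79–91.

[GVAA22] B. Gao, S. Vary, P. Ablin, and P.-A. Absil, *Optimization flows landing on the Stiefel manifold*, arXiv:2202.09058, 2022.

[HM94] U. Helmke and J. B. Moore, *Optimization and dynamical systems*, Springer, 1994.

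[IKO96] A. Iggidr, B. Kalitine, and R. Outbib, *Semidefinite Lyapunov functions: stability and stabilization*, Math. Control Signals Systems **9** (1996), no. 2, 95–106.

[Kha96] H. K. Khalil, *Nonlinear systems*, second edition, Prentice Hall, 1996.

[MHM05] J. H. Manton, U. Helmke, and I. M. Y. Mareels, *A dual purpose principal and minor component flow*, Systems Control Lett. **54** (2005), 759–769.

[Oja89] E. Oja, *Neural networks, principal components, and subspaces*, Int. J. Neural Syst. **1** (1989), 61–68.

[Sha86] M. A. Shayman, *Phase portrait of the matrix Riccati equation*, SIAM J. Control Optim. **24** (1986), no. 1, 1–65.

[TO25] D. Tsuzuki and K. Ohki, *Global convergence of Oja's component flow for general square matrices and its applications*, arXiv:2510.00801, 2025.

[YHM94] W.-Y. Yan, U. Helmke, and J. B. Moore, *Global analysis of Oja's flow for neural networks*, IEEE Trans. Neural Networks **5** (1994), no. 5, 674–683.

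[YHS01] S. Yoshizawa, U. Helmke, and K. Starkov, *Convergence analysis for principal component flows*, Int. J. Appl. Math. Comput. Sci. **11** (2001), no. 1, 223–236.
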